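# Learning from Demonstrations without Value Features: Near-Optimal Primal-Dual Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study apprenticeship learning in large discounted Markov decision processes, given a simulator and a dictionary of occupancy-measure features. The primal-dual guarantee of Kamoutsi, Banjac and Lygeros (2021) also needs value features, which must either represent the value function of the learned policy or satisfy a coherence condition. We show that value features can be dropped altogether. If an optimal occupancy measure lies in the convex hull of the dictionary, then $\tilde O(\kappa H^3/\varepsilon^2)$ simulator calls suffice. Here $H$ is the effective horizon, costs are normalized, and $\kappa$ is an effective dictionary size that never exceeds the number $n_\mu$ of features. We prove a lower bound that matches up to logarithmic factors, and show that the dependence on misspecification is optimal. When value features of radius $\beta$ are available, we also improve the earlier rate from $\tilde O(\beta^2n_\mu H^2/\varepsilon^2)$ to $\tilde O((\kappa+\beta^2)H^2/\varepsilon^2)$ and remove $\beta$ from the coefficient of the approximation error.

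## 1 Introduction

Reinforcement learning (RL) presupposes a cost function, and in many applications examples of good behavior are easier to obtain. Learning from demonstrations (LfD) works from such examples. In its apprenticeship form, the unknown cost is a mixture of known basis costs, and the learner tries to do well relative to the expert for every mixture (Abbeel & Ng, 2004; Syed & Schapire, 2007). This is a linear program in the occupancy measure (Syed et al., 2008), but the program grows with the state space.

Kamoutsi et al. (2021) obtained a sample complexity independent of the number of states by restricting both sides of the associated Lagrangian, with one set of features for occupancy measures and another for value functions. The occupancy features need to represent only an optimal policy. The value features must represent whichever policy the algorithm returns, so an a priori guarantee needs them to be *strong*, that is, accurate for all candidate policies. Those authors asked whether this requirement can be relaxed, and gave a partial answer under a coherence assumption.

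**Contributions.** We answer the question by removing the value features, and we determine what their removal costs.

- Theorem 1 uses occupancy features only and makes no assumption on the dynamics. It returns a mixture of stationary policies. A variant returns one stationary policy, with $\kappa$ replaced by $\kappa+\varepsilon^{-2}$.
- Theorem 2 stays in the setting of Kamoutsi et al. (2021), including the form of the output, and improves both parts of their main theorem.
- Theorem 3 shows that the rate of Theorem 1 is optimal up to logarithms. Proposition 3 shows that its approximation term is optimal up to a constant.

The table uses the notation of Section 2 and omits logarithms. Every upper bound uses $O(\varepsilon^{-2}\log(n_c/\delta))$ demonstrations, where $n_c$ is the number of basis costs. One always has $\beta\ge2$ and may take $\kappa\le n_\mu$.

| Result | Value features | Approximation error | Simulator calls |
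|---|---|---|---|
| Kamoutsi et al. | strong | $2\beta H\varepsilon_\mu+2H\varepsilon_V$ | $\beta^2n_\mu H^2/\varepsilon^2+\beta n_\mu^{3/2}H/\varepsilon$ |
| Kamoutsi et al. | coherent | $2\beta H\varepsilon_\mu$ + a value error | same |
| Theorem 2(a) | strong | $4H\varepsilon_\mu+2H\varepsilon_V$ | $(\kappa+\beta^2)H^2/\varepsilon^2$ |
| Theorem 2(b) | coherent | $2\beta H\varepsilon_\mu$ | $\beta^2\kappa H^2/\varepsilon^2$ |
| Theorem 1 | **none** | $2H\varepsilon_\mu$ | $\kappa H^3/\varepsilon^2$ |
| Theorem 3 | none | $0$ | at least $\kappa H^3/\varepsilon^2$ |

**Related works.** Saddle-point methods for forward RL were developed by Chen et al. (2018), Cheng et al. (2020), Jin & Sidford (2020), and Bas-Serrano & Neu (2020), who introduced coherence. Cheng et al. (2020) and Kamoutsi et al. (2021) use the value function of the learned policy as a comparator in the analysis. We let the algorithm play it. Neu & Okolo (2024) use a best-responding value player within a linear class. Abbasi-Yadkori et al. (2019) need only occupancy features, but assume access to the transition matrix and to its products with the features.

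Later imitation learning guarantees concern tabular problems (Junca & Leiva, 2025) or linear MDPs (Viano et al., 2022; 2024), or they use a value class that is realizable or Bellman complete (Moulin et al., 2025; Viano et al., 2026; Zhou et al., 2026). In offline RL, Zhan et al. (2022) pair a density class with a value class. We know of no earlier simulator-based bound, polynomial and independent of the number of states, that assumes only an approximation of one unknown occupancy measure by the dictionary.

Rollouts from a reset distribution go back to Kakade & Langford (2002) and Bagnell et al. (2003). The latter method competes with a policy whose state distributions are supplied, whereas here they must be found. A realizable policy class with a covering reset distribution can require exponentially many samples (Li, 2026; see also Krishnamurthy et al., 2025). Those two papers use combination locks behind randomly labeled states, and Li (2026) uses a periodic key. Our lower bound uses both devices, with graded penalties and a delay that produce the factor $H^3$.

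Our occupancy update is a variant of Exp4 (Auer et al., 2002) with logarithmic smoothing in the manner of Neu (2015). The quantity $\kappa$ is due to McMahan & Streeter (2009); see also Eldowa et al. (2024). The clipping argument adapts the constraint reduction of Cutkosky & Orabona (2018).

## 2 Preliminaries and Problem Setup

### 2.1 Basic Definitions and Notations

We write $[n]=\{1,\dots,n\}$, $\Delta_S$ for the distributions on a finite set $S$, and $\mathbf e_j$ for a coordinate vector. The operator $\mathrm{clip}_b$ truncates each entry to $[-b,b]$, and $\Pi_\Lambda$ is Euclidean projection onto $\Lambda$.

### 2.2 Reinforcement Learning

The Markov decision process (MDP) has finite state and action spaces $\mathcal X,\mathcal A$, transition law $P$, initial distribution $\nu_0$ and discount $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$ and write $z=(x,a)$. For a cost $c$ with $\|c\|_\infty\le1$, define
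$$V_c^\pi(x)=(1-\gamma)\,\mathbb E_x^\pi\sum_{h\ge0}\gamma^hc(z_h),\qquad \mu_\pi(z)=(1-\gamma)\sum_{h\ge0}\gamma^h\,\mathbb P^\pi_{\nu_0}(z_h=z).$$
Then $\|V_c^\pi\|_\infty\le1$, and the cost of $\pi$ is $\rho_c(\pi)=\langle\nu_0,V_c^\pi\rangle=\langle\mu_\pi,c\rangle$.

Let $\mathbf T_\gamma$ be the adjoint of
$$(\mathbf T_\gamma^*u)(x,a)=H\Big(u(x)-\gamma\sum_yP(y|x,a)u(y)\Big).$$
Every policy satisfies $\mathbf T_\gamma\mu_\pi=\nu_0$, and every vector $\mu$ satisfies $\|\mathbf T_\gamma\mu\|_1\le(2H-1)\|\mu\|_1$. A distribution $\mu$ induces the policy $\pi_\mu(a|x)\propto\mu(x,a)$, taken to be uniform at states of zero mass.

### 2.3 Learning from Demonstrations

The basis costs $c_1,\dots,c_{n_c}$ are known and take values in $[-1,1]$. The true cost is $c_w=\sum_jw_jc_j$ for an unknown $w\in\Delta_{[n_c]}$. For an expert $\pi_E$ with occupancy measure $\mu_E$, let
$$\delta_{\mathcal C}(\pi)=\max_j\big(\rho_{c_j}(\pi)-\rho_{c_j}(\pi_E)\big),\qquad \alpha^\star=\min_\pi\delta_{\mathcal C}(\pi)\le0,$$
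and fix a minimizer $\pi_A$. Any bound on $\delta_{\mathcal C}(\pi)$ also bounds the excess true cost of $\pi$ over the expert.

The learner can sample from $\nu_0$ and has $m$ independent expert trajectories. A *call* to the simulator at any pair $z$ returns a draw from $P(\cdot|z)$.

**Occupancy features.** The learner can sample and evaluate $\phi_1,\dots,\phi_{n_\mu}\in\Delta_{\mathcal X\times\mathcal A}$. These need not be occupancy measures. For $\theta\in\Delta_{[n_\mu]}$, put $\mu_\theta=\sum_i\theta_i\phi_i$ and $\pi_\theta=\pi_{\mu_\theta}$. Define
$$\varepsilon_\mu=\min_\theta\|\mu_\theta-\mu_{\pi_A}\|_1,\qquad \kappa=\sum_z\max_i\phi_i(z).$$
We have $1\le\kappa\le\min\{n_\mu,|\mathcal X||\mathcal A|\}$. In the algorithms and upper bounds, $\kappa$ may be replaced by any known upper bound, such as $n_\mu$.

**Value features.** These are needed only for Theorem 2. Given $\Psi\in[-1,1]^{|\mathcal X|\times n_u}$ and $\beta\ge2$, put $u_\lambda=\Psi\lambda$ and $\Lambda=\{\lambda:\|\lambda\|_2\le\beta/\sqrt{n_u}\}$. Then $\|u_\lambda\|_\infty\le\beta$ on $\Lambda$. With $j(\theta)$ an index attaining $\delta_{\mathcal C}(\pi_\theta)$, define
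$$\varepsilon_V(\theta)=\min_{\lambda\in\Lambda}\big\|u_\lambda-V^{\pi_\theta}_{c_{j(\theta)}}\big\|_\infty .$$
In the table, $\varepsilon_V$ is evaluated at the output of the algorithm concerned.

**Assumption 1 (Coherence; only for Theorem 2(b)).** For all $\theta$ and all $u$ with $\|u\|_\infty\le2$, some $\lambda\in\Lambda$ satisfies $\langle\nu_0-\mathbf T_\gamma\mu_\theta,u-u_\lambda\rangle=0$.

### 2.4 Technique Overview

A value player normally serves to enforce the flow equation $\mathbf T_\gamma\mu_\theta=\nu_0$, which has one constraint per state. We do not enforce this equation. In each round we test it against one function, the value function of the current policy. With that choice the Lagrangian equals the actual excess cost of the policy, even when $\mu_\theta$ is far from feasible. Rollouts sample this function without representing it, and what remains is a bandit problem over the dictionary.

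With value features, the product $\beta^2n_\mu$ arises because the occupancy player faces values of size $\beta$. We show that player clipped values instead. A concave surrogate preserves the regret guarantee of the value player.

## 3 The Saddle-Point View

The proofs for this section are in Appendix A.

### 3.1 A Penalized Benchmark

We use the Lagrangian of Kamoutsi et al. (2021),
$$\mathcal L(\mu,u,w)=\langle\mu-\mu_E,c_w\rangle+\langle\nu_0-\mathbf T_\gamma\mu,u\rangle .$$
For $b\ge1$, define
$$F_b^\star=\min_\theta\max_{\|u\|_\infty\le b,\ w}\mathcal L(\mu_\theta,u,w)=\min_\theta\Big\{\max_j\langle\mu_\theta-\mu_E,c_j\rangle+b\|\nu_0-\mathbf T_\gamma\mu_\theta\|_1\Big\}.$$
Part (i) of the next lemma restates Lemma 2 of Kamoutsi et al. (2021).

**Lemma 1.**

(i) For every distribution $\mu$, we have $\mathcal L(\mu,V_{c_w}^{\pi_\mu},w)=\rho_{c_w}(\pi_\mu)-\rho_{c_w}(\pi_E)$.

(ii) For every policy $\pi$, we have $F_b^\star\le\delta_{\mathcal C}(\pi)+2bH\min_\theta\|\mu_\theta-\mu_\pi\|_1$. In particular, $F_b^\star\le\alpha^\star+2bH\varepsilon_\mu$.

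### 3.2 From Regret to Policies

For iterates $(\theta_t,u_t,w_t)_{t\le T}$ and gain vectors $r_t\in\mathbb R^{n_c}$, put $\pi_t=\pi_{\theta_t}$ and
$$R_\theta=\max_\theta\sum_t\langle\mu_{\theta_t}-\mu_\theta,c_{w_t}-\mathbf T^*_\gamma u_t\rangle,\qquad R_w=\max_j\sum_t\big(r_{t,j}-\langle w_t,r_t\rangle\big).$$

**Proposition 1 (Exact values).** Let $u_t=V^{\pi_t}_{c_{w_t}}$ and $r_{t,j}=\rho_{c_j}(\pi_t)-\rho_{c_j}(\pi_E)$. Then
$$\frac1T\sum_t\langle w_t,r_t\rangle\le F_1^\star+\frac{R_\theta}T. \tag{1}$$
The mixed policy $\hat\pi$, which draws $t\in[T]$ uniformly and then follows $\pi_t$, satisfies $\delta_{\mathcal C}(\hat\pi)\le F_1^\star+(R_\theta+R_w)/T$.

For value features, also define $\Lambda_b=\{\lambda\in\Lambda:\|u_\lambda\|_\infty\le b\}$ and
$$R_u=\max_{\lambda\in\Lambda_b}\sum_t\langle\nu_0-\mathbf T_\gamma\mu_{\theta_t},u_\lambda-u_t\rangle .$$

**Proposition 2 (Bounded values).** Let $\|u_t\|_\infty\le b$, $r_{t,j}=\langle\mu_{\theta_t}-\mu_E,c_j\rangle$ and $\bar\theta=\frac1T\sum_t\theta_t$. Then
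$$\delta_{\mathcal C}(\pi_{\bar\theta})\le F_b^\star+\frac{R_\theta+R_w+R_u}T+\begin{cases}2H\varepsilon_V(\bar\theta)&\text{if }b=2,\\0&\text{if }b=\beta\text{ and Assumption 1 holds.}\end{cases}$$

The functions $u_t$ need not lie in the span of $\Psi$, so clipping is allowed.

## 4 Algorithms and Finite-Sample Analysis

Fix $\varepsilon,\delta\in(0,1)$ and put $\iota=\log(8n_\mu n_c/\delta)$. We use
$$m\ge512\,\varepsilon^{-2}\log(16n_c/\delta)\quad\text{demonstrations of length at least}\quad H\log(16/\varepsilon). \tag{2}$$
Let $\hat\rho_j$ be the average of $(1-\gamma)\sum_h\gamma^hc_j(z_h)$ over these demonstrations.

### 4.1 Stochastic Primal-Dual Algorithms

Both algorithms start from uniform $\theta_1$ and $w_1$, and they share two updates. Given $z_1,\dots,z_B\sim\mu_{\theta_t}$ with losses $\ell_1,\dots,\ell_B\in[0,1]$, the occupancy update is
$$G_{t,i}=\frac1B\sum_{k=1}^B\ell_k\frac{\phi_i(z_k)}{\mu_{\theta_t}(z_k)},\qquad \theta_{t+1,i}\propto\frac{\theta_{t,i}}{1+\eta G_{t,i}}. \tag{3}$$
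Given a pair $z$, the cost update is
$$\hat r_{t,j}=c_j(z)-\hat\rho_j,\qquad w_{t+1,j}\propto w_{t,j}\exp\big(\sqrt{\iota/T}\,\hat r_{t,j}\big). \tag{4}$$

The routine $\mathrm{Roll}(z,\pi)$ returns $z$ with probability $1-\gamma$. Otherwise it calls the simulator at $z$, receives $y$, draws $a\sim\pi(\cdot|y)$ and repeats from $(y,a)$. For a state $x$, the routine $\mathrm{Roll}(x,\pi)$ first draws the initial action from $\pi(\cdot|x)$.

> **Algorithm 1 (Rollout primal-dual LfD).** Set $B=\lceil\kappa\rceil$ and $\eta=\sqrt{\iota/(2T)}$. For $t=1,\dots,T$:
>
> 1. Independently for $k\in[B]$, draw $z_k=(x_k,a_k)\sim\mu_{\theta_t}$, $z_k'=\mathrm{Roll}(z_k,\pi_t)$ and $z_k''=\mathrm{Roll}(x_k,\pi_t)$.
> 2. Apply (3) with $\ell_k=\frac12+\frac14\big(c_{w_t}(z_k')-c_{w_t}(z_k'')\big)$.
> 3. Draw $x\sim\nu_0$ and apply (4) with $z=\mathrm{Roll}(x,\pi_t)$.
>
> Return the uniform mixture of $\pi_1,\dots,\pi_T$.

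The *stationary variant* omits step 3. It begins round $t$ by averaging the vector $\hat r_t$ over $B'=\lceil128\varepsilon^{-2}\log(16n_cT/\delta)\rceil$ independent rollouts of $\pi_t$ from $\nu_0$. It sets $w_t=\mathbf e_j$ for an index $j$ maximizing $\hat r_{t,j}$. At the end it returns a policy $\pi_t$ minimizing $\max_j\hat r_{t,j}$.

> **Algorithm 2 (Clipped primal-dual LfD).** Choose $b\in\{2,\beta\}$. Set $B=1$, $\eta=\sqrt{\iota/(2\kappa T)}$ and $\lambda_1=0$. For $t=1,\dots,T$, with $u_t=\mathrm{clip}_b(u_{\lambda_t})$:
>
> 1. Draw $z=(x,a)\sim\mu_{\theta_t}$, $y\sim P(\cdot|z)$ and $x^\circ\sim\nu_0$.
> 2. Apply (3) and (4) at $z$, with $\ell=\frac12+\frac1{4b}\big((1-\gamma)c_{w_t}(z)+\gamma u_t(y)-u_t(x)\big)$.
> 3. Put $(y_1,y_2,y_3)=(x^\circ,y,x)$ and $(\sigma_1,\sigma_2,\sigma_3)=(1-\gamma,\gamma,-1)$, and define
> $$h_t(\lambda)=\sum_{k=1}^3\Big(\sigma_ku_\lambda(y_k)-|\sigma_k|\big(|u_\lambda(y_k)|-b\big)_+\Big).$$
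> 4. With $d_t$ a supergradient of $h_t$ at $\lambda_t$, set $\lambda_{t+1}=\Pi_\Lambda\big(\lambda_t+\beta d_t/(4n_u\sqrt T)\big)$.
>
> Return $\pi_{\bar\theta}$, where $\bar\theta=\frac1T\sum_t\theta_t$.

Neither algorithm enumerates states. Algorithm 1 uses $O(n_\mu|\mathcal A|+n_c)$ operations per rollout step. Algorithm 2 uses $O(n_\mu+n_u+n_c)$ operations per round.

### 4.2 Sample Complexity

The following theorems are proved in Appendix C, using the regret bounds of Appendix B.

**Theorem 1 (No value features).** Assume (2) and let $T=\lceil(68H/\varepsilon)^2\iota\rceil$. With probability at least $1-\delta$, Algorithm 1 makes
$$N=O\Big(\frac{\kappa H^3\iota}{\varepsilon^2}\Big)$$
calls and returns a policy satisfying
$$\delta_{\mathcal C}(\hat\pi)\le F_1^\star+\varepsilon\le\alpha^\star+\varepsilon+2H\varepsilon_\mu .$$
The same holds for the stationary variant with $N=O\big(H^3\iota\,\varepsilon^{-2}\,(\kappa+\varepsilon^{-2}\log(n_cT/\delta))\big)$.

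By Lemma 1(ii), the output competes with every policy whose occupancy measure the dictionary approximates. For fixed $\kappa$, the number of calls is logarithmic in $n_\mu$.

**Theorem 2 (With value features).** There is an absolute constant $C$ for which the following holds. Assume (2), and run Algorithm 2 for
$$T=\big\lceil C(b^2\kappa+\beta^2)H^2\iota/\varepsilon^2\big\rceil$$
rounds, each of which makes one call. With probability at least $1-\delta$:

(a) if $b=2$, then $\delta_{\mathcal C}(\pi_{\bar\theta})\le\alpha^\star+\varepsilon+4H\varepsilon_\mu+2H\varepsilon_V(\bar\theta)$;

(b) if $b=\beta$ and Assumption 1 holds, then $\delta_{\mathcal C}(\pi_{\bar\theta})\le\alpha^\star+\varepsilon+2\beta H\varepsilon_\mu$.

The factor $\log(n_\mu n_c)$ in $\iota$ is not an added cost. It also occurs in the proof of Kamoutsi et al. (2021), where it is absorbed into the $O$-notation.

## 5 Lower Bounds

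In this section a learner knows $\mathcal X,\mathcal A,\gamma,\nu_0$, the cost and the occupancy features. It may choose its calls adaptively. Its output may be any randomized, history-dependent policy, which is then run without the simulator. The proofs are in Appendix D.

**Theorem 3.** There is an absolute constant $c_0>0$ with the following property. Let $H\ge32$, $0<\varepsilon\le2^{-10}$ and $L=\lceil2\log_2\lfloor H\rfloor\rceil$, and let $K$ be a positive integer. Suppose a learner receives at most $K/25$ demonstrations and makes at most $c_0KH^3/\varepsilon^2$ calls. Then there is an instance with two actions, $n_c=1$, an optimal expert,
$$\kappa=n_\mu=2KL+1\qquad\text{and}\qquad\varepsilon_\mu=0,$$
on which $\delta_{\mathcal C}(\hat\pi)>\alpha^\star+\varepsilon$ with probability at least $1/2$.

Thus $\Omega\big(\kappa H^3/(\varepsilon^2\log H)\big)$ calls are necessary. When $n_c=1$, Algorithm 1 makes no use of the demonstrations. For constant $\delta$, its complexity is therefore within a factor $O(\log\kappa\log H)$ of this bound. For comparison, the tabular rate under our normalization is $\tilde\Theta(|\mathcal X||\mathcal A|H/\varepsilon^2)$ for small $\varepsilon$ (Azar et al., 2013).

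The next result adapts the compounding-error examples of Ross & Bagnell (2010) and Rajaraman et al. (2020).

**Proposition 3.** Let $H\ge2$, and let $p\in(0,1/2]$ be rational. Consider a learner whose number of calls and total demonstration length are bounded independently of $|\mathcal X|$. There is an instance with $n_\mu=n_c=1$, $\alpha^\star=0$ and $\varepsilon_\mu=2p$ on which
$$\mathbb E\,\delta_{\mathcal C}(\hat\pi)\ge\tfrac1{10}\min\{1,H\varepsilon_\mu\}.$$

## Appendix A: Proofs of Section 3

### A.1 Proof of Lemma 1

(i) Put $V=V_{c_w}^{\pi_\mu}$. The Bellman equation says that $\sum_a\pi_\mu(a|x)(c_w-\mathbf T^*_\gamma V)(x,a)=0$ for every $x$. Averaging over the state marginal of $\mu$ gives $\langle\mu,c_w-\mathbf T_\gamma^*V\rangle=0$. Hence $\mathcal L(\mu,V,w)=\langle\nu_0,V\rangle-\langle\mu_E,c_w\rangle$.

(ii) Let $d=\|\mu_\theta-\mu_\pi\|_1$. Then $\max_j\langle\mu_\theta-\mu_E,c_j\rangle\le\delta_{\mathcal C}(\pi)+d$, and
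$$\|\nu_0-\mathbf T_\gamma\mu_\theta\|_1=\|\mathbf T_\gamma(\mu_\pi-\mu_\theta)\|_1\le(2H-1)d.$$
Finally, $1+b(2H-1)\le2bH$. ∎

### A.2 Proof of Proposition 1

For every $\theta$, Lemma 1(i) gives
$$\langle w_t,r_t\rangle=\mathcal L(\mu_{\theta_t},u_t,w_t)=\mathcal L(\mu_\theta,u_t,w_t)+\langle\mu_{\theta_t}-\mu_\theta,c_{w_t}-\mathbf T_\gamma^*u_t\rangle .$$
Choose $\theta$ attaining $F_1^\star$. Since $\|u_t\|_\infty\le1$, the first term on the right is at most $F_1^\star$. Summing proves (1). The last claim follows from $\delta_{\mathcal C}(\hat\pi)=\max_j\frac1T\sum_tr_{t,j}$. ∎

### A.3 Proof of Proposition 2

Let $j=j(\bar\theta)$ and $V=V^{\pi_{\bar\theta}}_{c_j}$. For $\lambda\in\Lambda_b$, Lemma 1(i) gives
$$\delta_{\mathcal C}(\pi_{\bar\theta})=\mathcal L(\mu_{\bar\theta},u_\lambda,\mathbf e_j)+\langle\nu_0-\mathbf T_\gamma\mu_{\bar\theta},V-u_\lambda\rangle. \tag{5}$$
Because $\mathcal L$ is affine in $\mu$,
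$$T\mathcal L(\mu_{\bar\theta},u_\lambda,\mathbf e_j)\le\sum_t\mathcal L(\mu_{\theta_t},u_t,w_t)+R_w+R_u\le TF_b^\star+R_\theta+R_w+R_u .$$

If $b=2$, choose $\lambda$ attaining $\varepsilon_V(\bar\theta)$. Since $0\in\Lambda$, we have $\varepsilon_V(\bar\theta)\le1$, so $\|u_\lambda\|_\infty\le2$ and $\lambda\in\Lambda_2$. The last term of (5) is at most $2H\varepsilon_V(\bar\theta)$, because $\|\nu_0-\mathbf T_\gamma\mu_{\bar\theta}\|_1\le2H$.

If $b=\beta$, then $\Lambda_b=\Lambda$, and Assumption 1 supplies a $\lambda$ for which that term vanishes. ∎

## Appendix B: Estimators and Regret Bounds

We write $\mathbb E_t$ for expectation given everything that precedes the relevant samples of round $t$. We use the Azuma–Hoeffding inequality in the following form. If $T$ martingale differences each lie conditionally in an interval of length $a$, their sum exceeds $a\sqrt{T\iota/2}$ with probability at most $e^{-\iota}$.

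**Lemma 2 (Occupancy player).** Let $f_t:\mathcal X\times\mathcal A\to[0,1]$ be determined by the past. Suppose the pairs $(z_k,\ell_k)$ in (3) are conditionally i.i.d., with $\mathbb E_t[\ell_k|z_k]=f_t(z_k)$. Let $v\ge1+\kappa/B$, $T\ge\iota$ and $\eta=\sqrt{\iota/(vT)}$. With probability at least $1-3\delta/8$,
$$\max_\theta\sum_t\langle\mu_{\theta_t}-\mu_\theta,f_t\rangle\le6\sqrt{vT\iota}.$$

*Proof.* Every coordinate of $\theta_t$ is positive, so $\mathbb E_tG_{t,i}=g_{t,i}:=\langle\phi_i,f_t\rangle\in[0,1]$. Conditional independence gives
$$\mathbb E_t\sum_i\theta_{t,i}G_{t,i}^2\le1+\frac1B\sum_{z:\,\mu_{\theta_t}(z)>0}\frac{\sum_i\theta_{t,i}\phi_i(z)^2}{\mu_{\theta_t}(z)}\le1+\frac\kappa B\le v .$$
Define
$$\bar G_t=\sum_i\theta_{t,i}G_{t,i}=\frac1B\sum_k\ell_k,\qquad S_t=\sum_i\theta_{t,i}\frac{\eta G_{t,i}^2}{1+\eta G_{t,i}} .$$
Then $0\le S_t\le\bar G_t\le1$ and $\mathbb E_tS_t\le\eta v$.

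By the identity $\frac1{1+y}=1-y+\frac{y^2}{1+y}$, the normalizer in (3) equals $1-\eta(\bar G_t-S_t)$. This is at most $e^{-\eta(\bar G_t-S_t)}$. Unrolling (3) and using $\theta_{T+1,i}\le1$, we obtain, for every $i$,
$$\eta\sum_t(\bar G_t-S_t)\le\log n_\mu+\sum_t\log(1+\eta G_{t,i}). \tag{6}$$

Each of the following statements fails with probability at most $\delta/8$.

1. For all $i$, $\sum_t\log(1+\eta G_{t,i})\le\eta\sum_tg_{t,i}+\iota$. Indeed, the products $\prod_t(1+\eta G_{t,i})e^{-\eta g_{t,i}}$ are nonnegative supermartingales. Apply Markov's inequality and a union bound.
2. $\sum_tS_t\le2\eta vT+\iota$. Indeed, $\mathbb E_te^{S_t}\le1+2\mathbb E_tS_t\le e^{2\eta v}$, and Markov's inequality applies again.
3. $\sum_t(\langle\theta_t,g_t\rangle-\bar G_t)\le\sqrt{T\iota/2}$, by Azuma–Hoeffding.

Combining them with (6) gives, for every $i$,
$$\sum_t(\langle\theta_t,g_t\rangle-g_{t,i})\le\frac{2\iota}\eta+2\eta vT+\iota+\sqrt{T\iota/2}\le6\sqrt{vT\iota}.$$
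The maximum over $\theta$ is attained at a vertex. ∎

**Lemma 3 (Cost player).** Suppose that $\|\mathbb E_t\hat r_t-r_t\|_\infty\le\varepsilon/8$ in (4). Then $R_w\le9\sqrt{T\iota}+T\varepsilon/4$ with probability at least $1-\delta/8$.

*Proof.* For gains in $[-2,2]$, exponential weights with step $\eta'$ has regret at most $(\log n_c)/\eta'+2\eta'T$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2, rescaled). The regret on the vectors $\hat r_t$ is therefore at most $3\sqrt{T\iota}$.

Each quantity $\hat r_{t,j}-\langle w_t,\hat r_t\rangle$ lies in $[-4,4]$. By Azuma–Hoeffding and a union bound over $j$, passing to conditional means adds at most $6\sqrt{T\iota}$. The bias adds at most $T\varepsilon/4$. ∎

**Lemma 4 (Value player).** In Algorithm 2, $R_u\le13\beta H\sqrt{T\iota}$ with probability at least $1-3\delta/8$.

*Proof.* Put $\hat\zeta_t(u)=\sum_k\sigma_ku(y_k)$. Its conditional mean is $\zeta_t(u)=H^{-1}\langle\nu_0-\mathbf T_\gamma\mu_{\theta_t},u\rangle$. The function $h_t$ is concave and satisfies
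$$h_t(\lambda)=\hat\zeta_t(u_\lambda)\quad\text{for }\lambda\in\Lambda_b,\qquad h_t(\lambda_t)\le\hat\zeta_t(u_t).$$
The inequality holds because $\sigma(s-\mathrm{clip}_bs)\le|\sigma|(|s|-b)_+$ for all real $s$ and $\sigma$.

Since $\sum_k|\sigma_k|=2$, the supergradients have norm at most $4\sqrt{n_u}$. Projected gradient ascent from $0$ with step $\eta'$ has regret at most $\|\lambda\|_2^2/(2\eta')+\frac{\eta'}2\sum_t\|d_t\|_2^2$ (Zinkevich, 2003). Hence, for every $\lambda\in\Lambda_b$,
$$\sum_t\hat\zeta_t(u_\lambda-u_t)\le\sum_t\big(h_t(\lambda)-h_t(\lambda_t)\big)\le4\beta\sqrt T .$$

By Azuma–Hoeffding, $\sum_t(\hat\zeta_t-\zeta_t)(u_t)\le4b\sqrt{T\iota/2}$, except with probability $e^{-\iota}$.

Next, $(\zeta_t-\hat\zeta_t)(u_\lambda)=\langle X_t,\lambda\rangle$ for vector martingale differences with $\|X_t\|_2\le4\sqrt{n_u}$. A Hilbert-space martingale with $T$ increments of norm at most $a$ has norm above $a\sqrt{2T\iota}$ with probability at most $2e^{-\iota}$ (Pinelis, 1994, Theorem 3.5). Outside this event,
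$$\sup_{\lambda\in\Lambda}\sum_t\langle X_t,\lambda\rangle\le4\beta\sqrt{2T\iota}.$$
Add the three bounds, use $b\le\beta$ and $\iota\ge1$, and multiply by $H$. ∎

## Appendix C: Proofs of Theorems 1 and 2

Under (2), truncation biases each $\hat\rho_j$ by at most $\varepsilon/16$. By Hoeffding's inequality, with probability at least $1-\delta/8$,
$$\max_j|\hat\rho_j-\rho_{c_j}(\pi_E)|\le\varepsilon/8. \tag{7}$$
We condition on demonstrations satisfying (7).

### C.1 Proof of Theorem 1

Let $u_t$ and $r_t$ be as in Proposition 1. The definition of Roll gives
$$\mathbb E_t[c_{w_t}(z_k')|z_k]=(1-\gamma)c_{w_t}(z_k)+\gamma\sum_yP(y|z_k)u_t(y),\qquad \mathbb E_t[c_{w_t}(z''_k)|z_k]=u_t(x_k).$$
Thus Lemma 2 applies with $v=2$ and $f_t=\frac12+\frac1{4H}(c_{w_t}-\mathbf T_\gamma^*u_t)$. In both variants,
$$R_\theta/T\le34H\sqrt{\iota/T}\le\varepsilon/2 .$$

*Mixed output.* A rollout from $\nu_0$ returns a sample of $\mu_{\pi_t}$. Lemma 3 gives $R_w/T\le9\varepsilon/68+\varepsilon/4\le\varepsilon/2$. Proposition 1 and Lemma 1(ii) then give the performance bound.

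*Stationary output.* By (7), Hoeffding's inequality and the choice of $B'$, we have $\|\hat r_t-r_t\|_\infty\le\varepsilon/4$ for all $t$, except with probability $\delta/8$. Since $\langle w_t,\hat r_t\rangle=\max_j\hat r_{t,j}$, inequality (1) gives
$$\delta_{\mathcal C}(\hat\pi)\le\min_t\langle w_t,\hat r_t\rangle+\frac\varepsilon4\le\frac1T\sum_t\langle w_t,r_t\rangle+\frac\varepsilon2\le F_1^\star+\varepsilon .$$

*Number of calls.* The number of rollouts is $U=T(2B+1)$, or $U=T(2B+B')$ in the stationary variant. Each rollout step stops independently with probability $1/H$. By a Chernoff bound, the probability of more than $4HU$ calls is at most
$$\mathbb P\big(\mathrm{Bin}(\lfloor4HU\rfloor,1/H)<U\big)\le e^{-2U/3}\le\delta/8 .$$
In either variant the failure probabilities sum to at most $6\delta/8$. ∎

### C.2 Proof of Theorem 2

The loss lies in $[0,1]$ because $(1-\gamma)+(1+\gamma)b\le2b$. Lemma 2 applies with $v=2\kappa$ and $f_t=\frac12+\frac1{4bH}(c_{w_t}-\mathbf T^*_\gamma u_t)$. Lemma 3 applies to the gains of Proposition 2. Together with Lemma 4, they give
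$$\frac{R_\theta+R_w+R_u}T\le\big(34bH\sqrt\kappa+9+13\beta H\big)\sqrt{\frac\iota T}+\frac\varepsilon4\le\varepsilon$$
when $C$ is large enough. Including (7), the failure probabilities sum to at most $\delta$. Proposition 2 and Lemma 1(ii) give both claims. ∎

## Appendix D: Proofs of Section 5

### D.1 Proof of Theorem 3

The instance consists of $K$ combination locks. The learner can start anywhere inside a lock, but each correct action changes the outcome by only about $\varepsilon/H$. Observing one outcome takes about $H$ calls.

Let $N$ be the call budget and $m\le K/25$ the number of demonstrations. Put $D=\lfloor H\rfloor$, so that
$$L\le D/2,\qquad 2^{-L}\le D^{-2},\qquad \gamma^{2D+1}\ge1/32.$$
Let $Q=N+(2D+1)m+L$. Choose rational numbers $\Delta\in[128\varepsilon,256\varepsilon]$ and $0<\xi\le1/(50DQ)$. Define
$$p_k=\xi\ \ (0\le k<D),\qquad p_D=1-D\xi,\qquad q_k=\frac12+\Delta\frac{D-k}D,\qquad\bar q=\sum_{k=0}^Dp_kq_k .$$
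All $q_k$ lie in $[1/2,3/4]$. Let $M$ be a large integer such that $M\bar q$ and all $Mp_k$ are integers.

**Step 1: the instances.** For each lock $j\in[K]$ and level $h\in\{0,\dots,2D\}$, there is a block of $M$ states. There are also absorbing states $\bot_0$ and $\bot_1$. The cost is $1$ at $\bot_1$ and $0$ elsewhere. The actions are $0$ and $1$, and $\nu_0$ is uniform on level $0$.

An instance is specified by hidden keys $s_j=(s_{j,0},\dots,s_{j,L-1})\in\{0,1\}^L$ and a hidden *type* for every nonabsorbing state. In a block at level $h\le D$, exactly $Mp_k$ states have type $k\in\{0,\dots,D\}$. In a block at level $h>D$, exactly $M\bar q$ states have type $1$, and the others have type $0$.

From a level $h<2D$, the process first determines the next type. It then moves to a uniform state of that type in the next block of the same lock. The rules are as follows.

- If $h<D$, the *correct* action is $s_{j,\,h\bmod L}$. An incorrect action changes type $D$ to type $h$. In every other case the type is preserved.
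- If $h=D$ and the type is $k$, the next type is a fresh Bernoulli$(q_k)$ variable, which we call a *coin*.
- If $D<h<2D$, the type is preserved.

A state of type $k$ at level $2D$ moves to $\bot_k$.

Let $\tau_h$ denote the type at time $h$. Every policy has cost $\gamma^{2D+1}\mathbb E\,q_{\tau_D}$, and $q_{\tau_D}\ge q_{\tau_0}$ always holds. The expert plays correctly below level $D$ and plays $0$ elsewhere. It has $\tau_D=\tau_0$, so it is optimal. We take $\pi_A=\pi_E$, and $\alpha^\star=0$.

Let $\chi(\pi)$ be the probability that the first $L$ actions of $\pi$ are correct. If $\tau_0=D$ and one of these actions is incorrect, then $q_{\tau_D}-q_{\tau_0}\ge\Delta/2$. Therefore
$$\delta_{\mathcal C}(\pi)\ge\frac\Delta{64}\big(1-\chi(\pi)-D\xi\big),\qquad\text{so that}\qquad \chi(\pi)<\tfrac25\ \Longrightarrow\ \delta_{\mathcal C}(\pi)>\varepsilon. \tag{8}$$

**Step 2: the features.** Under the expert, the law of the type at each level equals the type proportions of that level. The state at time $h\le2D$ is thus uniform on level $h$, whatever the keys and types are.

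For $j\in[K]$, $0\le l<L$ and $a\in\{0,1\}$, define $\phi_{j,l,a}$ as follows. It gives mass proportional to $\gamma^h$ to each pair $(x,a)$ with $x$ in lock $j$ at a level $h<D$, $h\equiv l\pmod L$. Let $\phi_0$ be $\mu_E$ conditioned on the levels $h\ge D$ and the absorbing states.

These $2KL+1$ features do not depend on the keys or types. Their supports are disjoint, so $\kappa=n_\mu$. The measure $\mu_E$ is a convex combination of $\phi_0$ and the features $\phi_{j,l,s_{j,l}}$, so $\varepsilon_\mu=0$.

**Step 3: an ideal experiment.** Draw the keys and the type assignment uniformly and independently. Generate the demonstrations up to absorption, and run the learner. Then *test* its output for $L$ steps from $\nu_0$. Let $S$ be the event that all $L$ test actions are correct, so that $\mathbb P(S)=\mathbb E\chi(\hat\pi)$. We will show that $\mathbb P(S)\le1/5$.

Regard every transition in this experiment as a call. There are at most $Q$ of them. Let $\omega$ collect the initial states of the demonstrations and the test, together with the internal randomness of the learner and its output. Each call is a function of the keys, $\omega$ and the earlier answers.

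A state is *seen* once it has been the argument or the answer of a call. The *ideal experiment* assigns types as it runs, by two rules.

- An unseen argument receives type $D$ if its level is at most $D$. At a higher level it receives an independent Bernoulli$(\bar q)$ type.
- The next type follows the rules of Step 1. A nonabsorbing answer is uniform among the unseen states of the next block, and it receives that type.

To compare the two experiments, condition the real one on the keys, $\omega$, the calls and answers so far, and the types of the seen states. The class sizes are fixed, so this history has the same likelihood under every consistent assignment. The remaining types in each block are therefore uniformly arranged. At most $2Q$ states are seen. Uniformly over histories, as $M\to\infty$:

- the law of the type of an unseen argument is within $D\xi+o(1)$ of the ideal law in total variation;
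- given the next type, a nonabsorbing answer is already seen with probability at most $2Q/(M\xi)=o(1)$;
- if it is not already seen, that answer is uniform among the unseen states of its block, by symmetry.

Coupling call by call, the experiments disagree with probability at most $Q(D\xi+o(1))$. Fix $M$ so that this is at most $1/25$. Steps 4 and 5 concern the ideal experiment.

**Step 4: each observed coin costs $D$ calls.** Join each nonabsorbing answer to the argument that produced it. The seen nonabsorbing states then form a forest.

Consider a call at a level-$D$ state whose root is at level $h$. Let $Y\le D-h$ be the length of the initial run of correct actions on the path from that root. The coin tossed by this call has mean $q_{h+Y}$. Both $h$ and the action sequence on the path are determined by the record of calls and answers.

Nonabsorbing answers do not depend on types. A coin therefore affects the record only when one of its descendants at level $2D$ is used as an argument. We say that the coin is *read* at the first such call, and we may postpone tossing it until then. Trees rooted above level $D$ carry bits whose law does not involve the keys.

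The coin of each demonstration is read within that demonstration. Every coin read during training requires $D$ calls by the learner, at levels $D+1,\dots,2D$. Different coins have disjoint sets of descendants. If $N_j$ is the number of coins read in lock $j$ during training, it follows that $\sum_jN_j\le N/D$.

Put $n_0=25N/(DK)$. At most $K/25$ locks have $N_j>n_0$. The test lock $J$ is uniform and independent of the demonstrations and the training. Hence
$$\mathbb P(N_J>n_0)\le\tfrac1{25},\qquad \mathbb P(\text{some demonstration starts in lock }J)\le\tfrac1{25}. \tag{9}$$

**Step 5: each coin carries little information.** Fix $j$. Condition on the event, determined by $\omega$, that $J=j$ and no demonstration starts in lock $j$. Define two modifications of the conditioned experiment.

- Under $\mathbb P_0$, every coin in lock $j$ has mean $q_h$ in place of $q_{h+Y}$.
- Under $\mathbb P_1$, the first $\lfloor n_0\rfloor$ coins read in lock $j$ keep the mean $q_{h+Y}$, and later ones have mean $q_h$.

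The conditioned experiment agrees with $\mathbb P_1$ on the event $\{N_j\le n_0\}$.

Under $\mathbb P_0$, the key $s_j$ is uniform and independent of the other keys, $\omega$ and the whole record. In particular, $\mathbb P_0(S)=2^{-L}\le1/25$. Any $L$ consecutive levels use distinct bits of $s_j$. Given the record up to a call that reads a coin in lock $j$, we therefore have $\mathbb P_0(Y\ge r\mid\text{record})\le2^{-\min(r,L)}$. Consequently,
$$\mathbb E_0[Y^2\mid\text{record}]\le\sum_{r=1}^D(2r-1)2^{-\min(r,L)}\le\sum_{r\ge1}(2r-1)2^{-r}+D^22^{-L}\le4 .$$

For $q,q'\in[1/2,3/4]$, the Bernoulli relative entropy satisfies
$$\mathrm{kl}(q,q')\le\frac{(q-q')^2}{q'(1-q')}\le\frac{16}3(q-q')^2.$$
Apply the chain rule to the joint law of the keys, $\omega$ and the record. Only the first $\lfloor n_0\rfloor$ reads in lock $j$ contribute, and $|q_h-q_{h+Y}|=\Delta Y/D$. Thus
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\frac{64}3\,n_0\frac{\Delta^2}{D^2}\le\frac{550N\Delta^2}{KD^3}.$$

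Since $D\ge H/2$ and $\Delta\le256\varepsilon$, a small enough absolute constant $c_0$ makes this at most $2/625$. Pinsker's inequality gives $\mathbb P_1(S)\le2/25$. The conditioned experiment therefore assigns probability at most $2/25$ to $S\cap\{N_j\le n_0\}$.

**Step 6: conclusion.** Adding this bound, the two terms in (9) and the coupling error gives $\mathbb E\chi(\hat\pi)\le1/5$ in the real experiment. By Markov's inequality, $\chi(\hat\pi)<2/5$ with probability at least $1/2$. This holds on average over the instances, and hence for at least one of them. Now apply (8). ∎

### D.2 Proof of Proposition 3

Take states $[M]\cup\{\bot\}$, with $\nu_0$ uniform on $[M]$. Choose $W\subset[M]$ uniformly among the sets of size $pM$. The correct action is $1$ on $W$ and $0$ elsewhere. It leads to a uniform state of $[M]$. The other action leads to the absorbing state $\bot$. The cost is $1$ at $\bot$ and $0$ elsewhere.

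The expert always plays correctly, so it has cost zero and $\alpha^\star=0$. The single feature is uniform on $[M]\times\{0\}$, which gives $\varepsilon_\mu=2p$.

Fix a time $h$ in the execution of $\hat\pi$. Condition on the correct actions at all states met in the demonstrations, in training, or before time $h$. Their number is bounded independently of $M$. If the process is not yet absorbed, its state at time $h$ is new with probability $1-o(1)$ as $M\to\infty$. A new state belongs to $W$ with conditional probability $p+o(1)$. Since $p\le1/2$, the action taken is incorrect with probability at least $p-o(1)$.

It follows that $\mathbb P(x_h=\bot)\ge1-(1-p)^h-o(1)$. Fatou's lemma and $\gamma\ge1/2$ give
$$\liminf_{M\to\infty}\mathbb E\,\delta_{\mathcal C}(\hat\pi)\ge(1-\gamma)\sum_{h\ge0}\gamma^h\big(1-(1-p)^h\big)=\frac{\gamma pH}{1+\gamma pH}\ge\frac18\min\{1,H\varepsilon_\mu\}.$$
For large $M$, some fixed $W$ therefore satisfies the claim. ∎

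## Appendix E: Future Directions

- *Stationary outputs.* The stationary variant attains the rate of Theorem 3, up to logarithms, when $\kappa\ge\varepsilon^{-2}$. We do not know whether its additional term $H^3/\varepsilon^4$ can be removed otherwise.
- *The horizon with value features.* Theorem 3 concerns learners that have occupancy features only. We have not shown that the factor $H^2$ in Theorem 2 is optimal.
- *Weaker simulators.* Algorithm 1 starts rollouts at states drawn from the dictionary. Our analysis does not cover interaction restricted to trajectories from $\nu_0$.
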